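# Limits of the Concentration Phenomenon for Random Dynamical Systems: The Obstruction of Bounded Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Naeem and Pajic obtain Gaussian concentration for unbounded observables of a random dynamical system from a transport-entropy inequality and a hyperbounded transition operator $P$. We show that for the usual bounded noises both the hyperboundedness hypothesis and the conclusion fail. Consider a Lipschitz system on $\mathbb R^n$ whose maps are bi-Lipschitz in the state, and whose ergodic stationary law has a support with nonempty interior. Suppose the noise gives mass at least $\exp(-\eta^{-o(1)})$ to all $\eta$-balls centred in its support, as uniform and truncated Gaussian noise do. Then no power of $P$ is hyperbounded, and some sub-Gaussian observable has the same Gaussian tail exponent after averaging $N$ samples as it has for one. The condition on the noise is optimal. For nonlinear contractions with additive noise we find the exact exponent of concentration, and a necessary and sufficient test for hyperboundedness that involves only the noise. Under uniform noise, the worst-case probability of a deviation $\epsilon\ge1$ is $\exp(-\Theta(N\epsilon+\epsilon^2))$.

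## 1. Introduction

**Motivation.** To evaluate a control policy from one trajectory, one needs tail bounds for time averages of a reward that may be unbounded. Naeem and Pajic (2022) reduce this task to two properties: a transport-entropy inequality for the stationary law, and a bound on the transition operator from $L^2$ to $L^q$ for some $q>2$. Their example is the linear Gaussian system, and they leave open how to check hyperboundedness for other systems. Disturbances in control are often modelled as bounded, and one might expect lighter noise to help. We show that it can destroy hyperboundedness, and we determine what concentration remains.

**Related Literature and Outline of Paper.** Hypercontractivity of the linear Gaussian chain is due to Nelson (1973). Miclo (2015) and Glück (2020) derive spectral gaps from hyperboundedness, and Wang and Wu (2020) treat concentration for reversible chains through transport-information inequalities. For finite reversible chains, Hermon and Peres (2018) characterize hypercontractivity by the speed of escape from small sets. Slow escape from small sets is also our obstruction. In Section 2 we show that bounded noise forces such sets to exist, with no assumption of reversibility, contraction or mixing.

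Zmarrou and Homburg (2007) proved that the stationary densities of regular random diffeomorphisms are flat at the boundary of their support. Tey, Olicón-Méndez, Lamb and Aihara (2025) give an expansion of this boundary tail in dimension one. The squared logarithm that Lemma 4 produces for uniform noise is thus a known feature of such systems. To our knowledge, the consequences for hyperboundedness and concentration are new.

The closest positive result is that of Djellout, Guillin and Wu (2004, Proposition 3.1). It gives Gaussian concentration for observables that are Lipschitz in a metric which the system contracts and in which the transitions are uniformly sub-Gaussian. Adamczak and Bednorz (2015) treat unbounded observables by regeneration, under conditions that tie the observable to the dynamics. In Section 3 we assume only that the observable is sub-Gaussian under the stationary law, and we prove matching upper and lower bounds. The last step of the upper bound is the classical martingale argument based on the Poisson equation, as in Glynn and Ormoneit (2002). Section 4 concludes, and the Appendix collects three standard facts.

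**Notations.** $B(x,\eta)$ is the open Euclidean ball and $\log_+=\max(\log,0)$. Operator norms $\|\cdot\|_{p\to q}$ refer to the spaces $L^p(\mu)$, where $\mu$ is the stationary law. A Markov operator is *hyperbounded* if this norm is finite for some $p<q$. By interpolation one may take $p=2$. An observable $r$ is *$\sigma$-sub-Gaussian* if
$$\mu\big(e^{s(r-\mu(r))}\big)\le e^{\sigma^2s^2/2}\qquad\text{for all }s\in\mathbb R .$$
This holds for some $\sigma$ exactly when $\mu(e^{cr^2})<\infty$ for some $c>0$. Positive constants $c,C$ may change from line to line. They may depend on the system, but never on $N$ or on the size of the deviation.

### 1.1 Problem Statement

We consider
$$x_{k+1}=G(x_k,w_k),\qquad x_k\in\mathbb R^n. \tag{1}$$
The $w_k$ are i.i.d. with law $\nu$, the support $W\subset\mathbb R^m$ of $\nu$ is compact, and $G$ is continuous. The transition operator is $Pg(x)=\int g(G(x,w))\,\nu(dw)$. Let $\mu$ be an ergodic stationary law, and let $K$ be its support. By stationarity, $G(K\times W)$ is a dense subset of $K$. We write $\mathbb P$ for the law of the stationary chain, and $\bar r_N=\frac1N\sum_{i=0}^{N-1}r(x_i)$.

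The observables of Naeem and Pajic are Lipschitz in some metric for which $\mu$ satisfies a transport-entropy inequality. These are exactly the sub-Gaussian observables (Lemma 8). If $\|P\|_{2\to q}\le1$ for some $q>2$, their bound reads
$$\mathbb P\big(\bar r_N-\mu(r)\ge\epsilon\big)\le\exp\Big(-\frac{q-2}{4q}\cdot\frac{N\epsilon^2}{\sigma^2}\Big). \tag{2}$$
For a hyperbounded $P$, their argument gives the same bound with the prefactor $\|P\|_{2\to q}^N$.

We ask when (1) is hyperbounded, and what the best substitute for (2) is when it is not.

### 1.2 Contribution and Main Results

Theorem 2 is a lower bound for general nonlinear systems. Under mild regularity assumptions, and unless the noise is extremely thin near some point of its support, no power of $P$ is hyperbounded and (2) fails for every choice of constants. For noises such as the uniform one, the large deviation rate of some sub-Gaussian observable grows at most linearly.

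Theorem 5 and Corollary 6 show that both statements are sharp. They concern every bi-Lipschitz contraction with additive noise on a convex body $W$. In the table, $D$ is the distance to the boundary of $W$. The last column is the order of $-\log\mathbb P(\bar r_N-\mu(r)\ge\epsilon)$ for the worst sub-Gaussian observable, for $\epsilon\ge1$.

| Noise density near the boundary | Hyperbounded | Exact exponent |
|---|---|---|
| bounded above and below | no | $N\epsilon+\epsilon^2$ |
| $\exp(-\log^\beta(1/D))$, $\beta>1$ | no | $N\epsilon^{2\beta/(\beta+1)}+\epsilon^2$ |
| $\exp(-D^{-\gamma})$, $\gamma>0$ | yes | $N\epsilon^2$ |

## 2. Reachable Sets, Rare Events and Failure of Hyperboundedness

In this section we assume that the following hold for some $L\ge1$.

**(A1)** $|G(x,w)-G(x',w')|\le L(|x-x'|+|w-w'|)$ on $K\times W$.

**(A2)** $K$ has an interior point, and $G(B(x,\eta),w)\supset B(G(x,w),\eta/L)$ for all $x\in K$, $w\in W$ and $0<\eta\le1$.

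The inclusion in (A2) holds when the maps $G(\cdot,w)$ are uniformly bi-Lipschitz on $\mathbb R^n$. Both assumptions hold if $K$ is compact with nonempty interior, $G$ is $C^1$, and $D_xG$ is invertible on $K\times W$. Invertibility is automatic when (1) comes from sampling a smooth differential equation.

The noise enters only through the function
$$\omega(\eta)=\sup_{v\in W}\ \log\frac1{\nu(B(v,\eta))},$$
which is finite by compactness. A density bounded below on a convex body $W$ has $\omega(\eta)\le C\log(2/\eta)$ for $\eta\le1$.

The idea is to study the states that cannot be reached from a fixed typical set within $k$ steps. A trajectory can enter these sets only gradually. On the other hand, prescribing $k+1$ noise values to exponential precision is enough to enter the $k$-th set, so its mass cannot be too small.

**Lemma 1.** *Under (A1) and (A2) there are Borel sets $A_0\supset A_1\supset\cdots$ such that $m_k:=-\log\mu(A_k)$ is finite and tends to infinity, and the following hold.*

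1. *Almost surely, $x_{j+1}\in A_{k+1}$ implies $x_j\in A_k$.*
2. *For infinitely many $k$,*
$$m_k\le Ck\Big(1+\omega\big((2L)^{-2k-1}\big)\Big). \tag{3}$$

**Proof.** *Step 1: the sets.* The interior of $K$ has positive mass. By Lemma 9 and inner regularity, there are a compact set $R_0$ of positive mass and constants $c_0,\delta_0\in(0,1]$ such that
$$B(x,\delta_0)\subset K,\qquad \mu(B(x,\eta))\ge c_0\eta^{n+1}\qquad(x\in R_0,\ 0<\eta\le1).$$
Define
$$R_{k+1}=R_0\cup G(R_k\times W),\qquad A_k=K\setminus R_k .$$
Thus $R_k$ consists of the states reachable from $R_0$ in at most $k$ steps. The $R_k$ are increasing compact subsets of $K$, and property 1 is immediate.

The union $R_\infty$ is forward invariant, so $P1_{R_\infty}\ge1_{R_\infty}$. The two sides have the same integral and therefore agree almost everywhere. Ergodicity gives $\mu(R_\infty)=1$. Hence $m_k\to\infty$, and $R_\infty$ is dense in $K$.

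*Step 2: the reachable sets do not converge too fast.* Put $h_k=\max_{x\in R_{k+1}}\operatorname{dist}(x,R_k)$. By density of $R_\infty$,
$$\sup_{x\in K}\operatorname{dist}(x,R_k)\le\sum_{j\ge k}h_j. \tag{4}$$
If $K$ is unbounded, the left side is infinite. If $K$ is bounded, it has a boundary point. By (A2) and induction, $B(x,\delta_0L^{-k})\subset K$ for every $x\in R_k$. No such ball contains a boundary point, so the left side of (4) is at least $\delta_0L^{-k}$.

If $h_j\le(2L)^{-j}$ held for all large $j$, the right side of (4) would be at most $2(2L)^{-k}$ for large $k$. This is impossible in either case. So $h_k>(2L)^{-k}$ for infinitely many $k$.

*Step 3: following one path.* For such a $k$, choose $z\in R_{k+1}$ with $\operatorname{dist}(z,R_k)>(2L)^{-k}$. There is a path $z_{j+1}=G(z_j,v_j)$ with $z_0\in R_0$, $v_j\in W$ and $z_{k+1}=z$. Let $\eta=(2L)^{-2k-1}$, and consider the event
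$$|x_0-z_0|<\eta,\qquad |w_j-v_j|<\eta\quad(0\le j\le k).$$
On this event, (A1) and induction give $|x_j-z_j|\le(2L)^j\eta$. In particular $|x_{k+1}-z|\le(2L)^{-k}$, so $x_{k+1}\in A_k$. By independence and stationarity,
$$\mu(A_k)\ge c_0\,\eta^{n+1}e^{-(k+1)\omega(\eta)}.$$
This is (3). Since the sets decrease, every $m_k$ is finite. ∎

**Theorem 2.** *Assume (A1), (A2) and*
$$\lim_{\eta\to0}\eta^\gamma\omega(\eta)=0\qquad\text{for every }\gamma>0. \tag{5}$$

*(a) $\|P^N\|_{p\to q}=\infty$ for all $N\ge1$ and all $1\le p<q\le\infty$.*

*(b) There is an observable $r\ge0$ with $\mu(r\ge t)\le e^{-t^2}$ for all $t\ge0$, such that for every $N\ge1$,*
$$\limsup_{t\to\infty}\ \frac1{t^2}\log\mathbb P(\bar r_N\ge t)=-1 .$$

*(c) Suppose moreover that $\omega(\eta)\le C\log(2/\eta)$ for $\eta\le1$. Then there is $a<\infty$ such that the same observable satisfies*
$$\limsup_{N\to\infty}\ \frac1N\log\mathbb P(\bar r_N\ge t)\ge-8at\qquad\text{for every }t>0,$$
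*and $\|(e^{sr}P)^N\|_{2\to2}=\infty$ for all $s>a$ and $N\ge1$.*

**Proof.** Take the sets of Lemma 1. Iterating property 1 gives, almost surely,
$$x_N\in A_{k+N}\quad\Longrightarrow\quad x_0,\dots,x_N\in A_k. \tag{6}$$
By (3) and (5), $m_k\le e^{o(k)}$ along a subsequence. It follows that for every $N$,
$$\liminf_{k\to\infty}\ m_{k+N}/m_k=1, \tag{7}$$
since otherwise the nondecreasing sequence $m_k$ would grow at least exponentially.

(a) By (6), $\langle1_{A_k},P^N1_{A_{k+N}}\rangle_\mu=e^{-m_{k+N}}$. Hölder's inequality then gives
$$\|P^N\|_{p\to q}\ge\exp\Big(\big(1-\tfrac1q\big)m_k-\big(1-\tfrac1p\big)m_{k+N}\Big).$$
By (7), the right side is unbounded in $k$.

(b) Let $\psi_k=\sqrt{m_k}$. Define $r=\psi_k$ on $A_k\setminus A_{k+1}$ for each $k\ge0$, and $r=0$ elsewhere. Given $t>0$, let $k$ be the first index with $\psi_k\ge t$. Then $\{r\ge t\}\subset A_k$, so $\mu(r\ge t)\le e^{-t^2}$. A union bound gives $\mathbb P(\bar r_N\ge t)\le Ne^{-t^2}$.

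In the other direction, $r\ge\psi_k$ almost everywhere on $A_k$. So (6) gives $\mathbb P(\bar r_N\ge\psi_k)\ge e^{-m_{k+N}}$, and (7) completes the proof.

(c) Now (3) gives $\psi_k\le ak/2$ infinitely often, for some $a>0$. The sequence $\psi_k-ak$ is therefore unbounded below, and it attains a new minimum infinitely often. At each such index $k$,
$$\psi_{k-i}\ge\psi_k-ai\qquad(0\le i\le k). \tag{8}$$
We use only these indices from now on.

Let $M=\lfloor\psi_k/(2a)\rfloor$. Since $\psi_k\to\infty$ and $\psi_k\le\psi_0+ak$, we have $\psi_k/(4a)\le M\le k$ for large $k$. On the event $\{x_M\in A_k\}$, (6) and (8) give
$$\sum_{i<M}r(x_i)\ge M\psi_{k-M}\ge\frac{M\psi_k}2\ge\frac{m_k}{8a}.$$
Fix $t>0$ and take $N=\lfloor m_k/(8at)\rfloor$, which exceeds $M$ for large $k$. Since $r\ge0$,
$$\mathbb P(\bar r_N\ge t)\ge e^{-m_k}\ge e^{-8at(N+1)}.$$
This proves the first claim.

For the second claim, fix $N$ and recall the Feynman–Kac formula
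$$(e^{sr}P)^Ng(x)=\mathbb E_x\big[e^{s\sum_{i<N}r(x_i)}g(x_N)\big].$$
Apply it to $g=1_{A_k}$ and pair the result with $1_{A_{k-N}}$. By (6) and (8),
$$\log\|(e^{sr}P)^N\|_{2\to2}\ \ge\ sN\psi_{k-N}-\tfrac12(m_k-m_{k-N})\ \ge\ sN(\psi_k-aN)-aN\psi_k .$$
For $s>a$ the right side tends to infinity with $k$. ∎

**Remark 3.** Part (b) rules out every bound of the form $C_Ne^{-cN\epsilon^2}$, whatever the prefactors $C_N$. So (2) cannot be recovered by a different method.

Neither half of (A2) can be dropped. The system $G(x,w)=w$ violates only the inclusion when $w$ is uniform on a ball. Uniform random rotations of $\mathbb R^2$, with $\mu$ on the unit circle, violate only the interior condition. Both produce i.i.d. samples.

Condition (5) is optimal. For every $\gamma>0$, Section 3 gives hyperbounded systems that satisfy (A1), (A2) and $\omega(\eta)\le C\eta^{-\gamma}$.

## 3. Flatness of the Noise Decides the Rate of Concentration

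We now consider $x_{k+1}=F(x_k)+w_k$, where the noise is supported on a convex body $W\subset\mathbb R^n$ and has a bounded density $f$. Put
$$\tau(w)=\log_+\frac1{\operatorname{dist}(w,W^c)}.$$
We make two assumptions.

**(B1)** $\ell|x-y|\le|F(x)-F(y)|\le\lambda|x-y|$ on $\mathbb R^n$, where $0<\ell\le\lambda<1$.

**(B2)** There is a continuous nondecreasing function $\phi$ on $[0,\infty)$, with $\phi(t)\ge1+t$ and $\phi(t+1)\le C\phi(t)$, such that
$$f(w)\ge e^{-C\phi(\tau(w))}\quad(w\in\operatorname{int}W),\qquad \nu(\tau\ge t)\le Ce^{-c\phi(t)}\quad(t\ge0).$$

Every stable invertible linear map satisfies (B1) after a linear change of coordinates. The three rows of the table satisfy (B2) with $\phi(t)=1+t$, $(1+t)^\beta$ and $t+e^{\gamma t}$ respectively.

Set $\Phi(t)=\int_0^t\phi$. For $t\ge1$ we have $\Phi(t)\ge\phi(t-1)$. Together with (B2), this gives, for all $t,u\ge0$,
$$\phi(t+1)+\Phi(t+1)\le C(1+\Phi(t)),\qquad \nu\big(\phi(\tau)\ge u\big)\le Ce^{-cu}. \tag{9}$$

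By backward iteration of the contractions (Diaconis and Freedman, 1999), there is a unique stationary law $\mu$. Its support is compact and satisfies $K=F(K)+W$. It has the density $\rho(y)=\int f(y-F(x))\,\mu(dx)$. We extend the stationary chain to negative times.

**The barrier function.** For $x\in K$ let
$$\delta(x)=\operatorname{dist}(x,K^c),\qquad b(x)=\log_+\frac1{\delta(x)}.$$
The image of $F$ is closed, and it is open by invariance of domain, so $F$ is onto. Therefore $F(B(x,\eta))\supset B(F(x),\ell\eta)$. Since $F(K)+W\subset K$, we obtain
$$\delta(F(x)+w)\ge\max\big\{\ell\,\delta(x),\ \operatorname{dist}(w,W^c)\big\}\qquad(x\in K,\ w\in W). \tag{10}$$

The next lemma says, roughly, that reaching the level $b=t$ costs $\Phi(t)$ in log-probability, while remaining there costs at most $\phi(t)$ per step.

**Lemma 4.** *Under (B1) and (B2), for all $t\ge0$, $N\ge0$, $x\in K$ and $w\in\operatorname{int}W$,*
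$$\mu(b\ge t)\le Ce^{-c\Phi(t)}, \tag{11}$$
$$\mathbb P\big(b(x_i)\ge t\text{ for }0\le i\le N\big)\ge e^{-C(1+N\phi(t)+\Phi(t))}, \tag{12}$$
$$\rho(F(x)+w)\ge e^{-C(1+\Phi(\tau(w)))}. \tag{13}$$

**Proof.** *Proof of (11).* Iterating (10) gives $\delta(x_0)\ge\ell^j\operatorname{dist}(w_{-j-1},W^c)$ for every $j\ge0$. Let $\zeta=\log(1/\ell)$. By (B2), after decreasing $c$, there is $t_0>0$ with $\nu(\tau\ge u)\le e^{-c\phi(u)}$ for $u\ge t_0$. For $t\ge t_0$, independence gives
$$\mu(b\ge t)\le\prod_{j\ge0:\ t-j\zeta\ge t_0}\nu(\tau\ge t-j\zeta)\le\exp\Big(-\frac c\zeta\big(\Phi(t)-\Phi(t_0)\big)\Big).$$
Smaller values of $t$ are absorbed into $C$.

*Small balls for the noise.* Fix a ball $B(w_*,\varrho)\subset W$. For $v\in W$ and $u\ge0$, put $\theta=e^{-u}/(1+\operatorname{diam}W)$. By convexity, the ball $(1-\theta)v+\theta B(w_*,\varrho)$ lies in $W\cap B(v,e^{-u})$. On the concentric ball of half the radius we have $\tau\le u+C$. Hence $\nu(B(v,e^{-u}))\ge ce^{-nu}e^{-C\phi(u+C)}$, and so
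$$\omega(e^{-u})\le C\phi(u). \tag{14}$$

*Following a backward orbit.* Let $z_0\in K$. Since $K=F(K)+W$, there are $z_{-j}\in K$ and $v_{-j}\in W$ with $z_{-j+1}=F(z_{-j})+v_{-j}$ for all $j\ge1$. We claim that
$$\mathbb P\big(|x_{-i}-z_{-i}|<e^{-t}\text{ for }0\le i\le N\big)\ge e^{-C(1+N\phi(t)+\Phi(t))}. \tag{15}$$
Put
$$c_1=\tfrac12\sqrt\lambda\,(1-\sqrt\lambda),\qquad \eta_j=c_1e^{-t}\lambda^{-(j-N)_+/2}.$$
Suppose that $|w_{-j}-v_{-j}|<\eta_j$ for all $j\ge1$. Since $K$ is bounded, (B1) gives, for $0\le i\le N$,
$$|x_{-i}-z_{-i}|\le\sum_{j>i}\lambda^{j-i-1}\eta_j\le\frac{c_1e^{-t}}\lambda\sum_{l\ge1}\lambda^{l/2}=\frac{e^{-t}}2 .$$
The supposed event has probability at least $\exp(-\sum_j\omega(\eta_j))$. With $\zeta'=\frac12\log(1/\lambda)$, we split this sum into three parts and use (14).

- The terms $j\le N$ contribute at most $CN\phi(t)$.
- The terms $j=N+l$ with $1\le l\le t/\zeta'$ contribute at most $C\sum_l\phi(t-l\zeta')\le C\Phi(t)/\zeta'$.
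- In the remaining terms, $\eta_j$ exceeds $c_1$ and grows geometrically. Since $\omega(\eta)=0$ for $\eta>\operatorname{diam}W$, they contribute at most $C$.

This proves (15).

*Proof of (12).* Take $z_0\in\partial K$. By (10), every $z_{-j}$ lies in $\partial K$. Now apply (15) and stationarity.

*Proof of (13).* Let $t=\tau(w)$, so that $\operatorname{dist}(w,W^c)\ge e^{-t}$. If $|x'-x|<e^{-t-1}$, then $w+F(x)-F(x')$ is at distance at least $e^{-t-1}$ from $W^c$. Therefore
$$\rho(F(x)+w)\ge e^{-C\phi(t+1)}\mu\big(B(x,e^{-t-1})\big).$$
Apply (15) with $z_0=x$ and $N=0$, and then (9). ∎

By (11), the observable
$$r_*=\sqrt{\Phi(b)}$$
is finite almost everywhere and sub-Gaussian. It turns out to be the worst case.

**Theorem 5.** *Assume (B1) and (B2), and let $1\le\kappa\le2$. The following are equivalent.*

*(i) $\Phi(t)^{\kappa/2}\le C\phi(t)$ for all $t\ge0$.*

*(ii) There is $c>0$ such that, for every $1$-sub-Gaussian $r$, every $N\ge1$ and every $\epsilon>0$,*
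$$\mathbb P\big(\bar r_N-\mu(r)\ge\epsilon\big)\le2\exp\big(-cN\min(\epsilon^2,\epsilon^\kappa)\big).$$

*For $\kappa=1$ both statements always hold. Moreover, $P$ is hyperbounded if*
$$\sup_{t\ge0}\ \frac1{\phi(t)}\int_0^t\phi(u)\,du<\infty, \tag{16}$$
*and otherwise no power of $P$ is hyperbounded.*

**Proof.** For $\kappa=1$, (i) holds because $\Phi(t)\le t\phi(t)\le\phi(t)^2$.

*(ii) implies (i).* Let $r_*$ be $\sigma$-sub-Gaussian. For large $t$, apply (ii) to $r_*/\sigma$ with
$$\epsilon=\big(\sqrt{\Phi(t)}-\mu(r_*)\big)/\sigma\ge1 .$$
Compare the result with (12) and let $N\to\infty$. This gives $c\epsilon^\kappa\le C\phi(t)$, which is (i) for large $t$. For bounded $t$, (i) follows from $\phi\ge1$.

*(i) implies (ii).* We may assume $\mu(r)=0$, so that $\mu(|r|\ge u)\le2e^{-u^2/2}$. No constant below depends on $r$.

*Step 1: one-step tails.* We show that
$$\sup_{x\in K}\mathbb P_x\big(|r(x_1)|\ge u\big)\le Ce^{-cu^\kappa}\qquad(u\ge0). \tag{17}$$
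Under $\mathbb P_x$, the density of $x_1$ is at most $\|f\|_\infty$. Hence
$$\mathbb P_x\big(|r(x_1)|\ge u,\ \rho(x_1)\ge e^{-u^2/4}\big)\le\|f\|_\infty\,e^{u^2/4}\mu(|r|\ge u)\le Ce^{-u^2/4}.$$
If instead $\rho(x_1)<e^{-u^2/4}$, then (13) and (i) give
$$u^2\le C\big(1+\Phi(\tau(w_0))\big)\le C\phi(\tau(w_0))^{2/\kappa}.$$
By (9), this has probability at most $Ce^{-cu^\kappa}$. This proves (17).

*Step 2: uniform ergodicity.* Start two copies of the chain at $x,x'\in K$. Use the same noise for $k-1$ steps, and integrate out the last step. This gives
$$|P^kg(x)-P^kg(x')|\le\sup_K|g|\cdot\sup_{|y|\le\lambda^k\operatorname{diam}K}\|f(\cdot+y)-f\|_{L^1(\mathbb R^n)}.$$
Translation is continuous in $L^1$, so some power of $P$ halves the oscillation of every bounded function on $K$. Consequently $\sup_K|P^kg|\le Ce^{-ck}\sup_K|g|$ whenever $\mu(g)=0$.

*Step 3: the martingale.* By (17), $|Pr|\le C$ on $K$, and $\mu(Pr)=0$. By Step 2, the series $V=\sum_{k\ge1}P^kr$ converges uniformly on $K$, with $|V|\le C_0$ for a constant $C_0$. Since $P(r+V)=V$, the variables
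$$\xi_j=r(x_j)+V(x_j)-V(x_{j-1})$$
are martingale differences. By (17), their conditional tails are at most $Ce^{-cu^\kappa}$. Also
$$\sum_{j=1}^Nr(x_j)\le\sum_{j=1}^N\xi_j+2C_0,$$
and the left side has the law of $N\bar r_N$. If $N\epsilon\ge4C_0$, Lemma 10 applied with $\epsilon/2$ gives (ii). Otherwise $N\epsilon^2\le16C_0^2$, and (ii) is trivial for small enough $c$.

*Condition (16) implies hyperboundedness.* For $x\in K$, the law of $x_1$ under $\mathbb P_x$ has density $k_x(y)=f(y-F(x))/\rho(y)$ with respect to $\mu$. By (13) and (16),
$$\int k_x^{1+\theta}\,d\mu\le\|f\|_\infty^\theta\int e^{C\theta\phi(\tau)}\,d\nu .$$
The right side does not depend on $x$, and by (9) it is finite for small $\theta\in(0,1)$. So $P$ is bounded from $L^{1+1/\theta}$ to $L^\infty$. Riesz–Thorin interpolation with $\|P\|_{1\to1}=1$ gives $\|P\|_{2\to2/(1-\theta)}<\infty$.

*A hyperbounded power implies (16).* Suppose $M=\|P^j\|_{2\to q}<\infty$ with $q>2$, and let $A=\{b\ge t\}$. Hölder's inequality gives $\|1_AP^j\|_{2\to2}\le M\mu(A)^{1/2-1/q}$. Hence
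$$\mathbb P\big(x_0,x_j,\dots,x_{(k-1)j}\in A\big)=\langle1,(1_AP^j)^k1\rangle_\mu\le\big(M\mu(A)^{1/2-1/q}\big)^k .$$
Bound the left side from below by (12) with $N=kj$, insert (11), and let $k\to\infty$. We obtain $c\Phi(t)\le Cj\phi(t)+C+\log M$, which gives (16). ∎

The map $F$ appears in neither (i) nor (16). Within this class, the noise alone decides hyperboundedness.

For the third row of the table, (16) holds, and (14) gives $\omega(\eta)\le C\eta^{-\gamma}$. Every system of this section satisfies (A1) and (A2). This proves the optimality of (5) claimed in Remark 3. The case $\kappa=1$ shows that the linear rate in Theorem 2(c) is optimal as well.

**Corollary 6.** *Assume (B1), (B2) and $c\phi\le(1+\Phi)^{\kappa/2}\le C\phi$ for some $\kappa\in[1,2]$. Let $r$ be any observable with $c_2r_*-C_2\le r\le C_2(r_*+1)$ for some $c_2,C_2>0$. Then $r$ is sub-Gaussian, and for all $N\ge1$ and $\epsilon\ge1$,*
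$$e^{-C(N\epsilon^\kappa+\epsilon^2)}\le\mathbb P\big(\bar r_N-\mu(r)\ge\epsilon\big)\le2e^{-c(N\epsilon^\kappa+\epsilon^2)}. \tag{18}$$
*The upper bound holds for every $\sigma$-sub-Gaussian observable, with $c$ depending on $\sigma$. The three rows of the table have $\kappa=1$, $2\beta/(\beta+1)$ and $2$.*

**Proof.** The observable $r$ is sub-Gaussian because $|r|\le C(r_*+1)$. For the lower bound, choose $t$ with $c_2\sqrt{\Phi(t)}=C_2+|\mu(r)|+\epsilon$. Then $1+\Phi(t)\le C\epsilon^2$ and $\phi(t)\le C\epsilon^\kappa$. Since $b\ge t$ implies $r\ge\mu(r)+\epsilon$, the bound follows from (12).

For the upper bound, Theorem 5 gives $2e^{-cN\epsilon^\kappa}$. By Jensen's inequality, $\bar r_N$ is $\sigma$-sub-Gaussian whenever $r$ is, which gives $e^{-\epsilon^2/(2\sigma^2)}$. Take the geometric mean of these two bounds. ∎

**Example 7.** Replace the Gaussian noise in the scalar example of Naeem and Pajic by uniform noise:
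$$x_{k+1}=\alpha x_k+(1-\alpha)u_k,\qquad u_k\sim\mathrm{Unif}[-1,1],\qquad0<\alpha<1 .$$
Here $K=[-1,1]$ and $\phi(t)=1+t$. The chain is uniformly ergodic on $K$. Yet no power of $P$ is hyperbounded, however small $\alpha$ is. The logarithmic barrier $b(x)=-\log(1-|x|)$, a standard cost in constrained control, is sub-Gaussian and satisfies (18) with $\kappa=1$.

The same failure occurs with the Euclidean metric and the norm as reward. Put $y_k=\operatorname{artanh}x_k$, so that
$$y_{k+1}=\operatorname{artanh}\big(\alpha\tanh y_k+(1-\alpha)u_k\big).$$
This chain is uniformly ergodic on $\mathbb R$, and $b(x_k)\le2|y_k|\le b(x_k)+\log2$. Its stationary law thus has Gaussian tails, so it satisfies the Euclidean transport-entropy inequality by the criterion quoted in the Appendix. By Corollary 6, the time averages of $|y_k|$ nevertheless have deviation exponent of order $N\epsilon+\epsilon^2$ for $\epsilon\ge1$.

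## 4. Conclusion and Future Work

The bound (2) cannot be extended to systems that satisfy (A1) and (A2) and are driven by uniform or truncated Gaussian noise. For contractions with such additive noise, the Gaussian rate survives for deviations up to the order of the sub-Gaussian scale of the observable. Beyond that scale the worst-case rate is linear. Flattening the noise at its boundary produces every exponent between $1$ and $2$, and hyperboundedness returns exactly under (16).

Two questions remain. First, the lower bounds of Theorem 2 hold along subsequences, and we have matched them only for contractions. The exact rate for systems with expanding directions is not determined here. Second, our argument uses (A2) to keep reachable sets away from the boundary of the support. It does not cover maps with critical points.

## 5. Appendix

**Transport-entropy inequality.** For a jointly measurable metric $d$, write $\mu\in\mathcal T_1^d(C)$ if $\mathcal W_d(\mu',\mu)\le\sqrt{2C\,\mathrm{Ent}(\mu'\|\mu)}$ for every probability measure $\mu'$. Here $\mathcal W_d$ is the $L^1$ Wasserstein distance. We use two published results.

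- Bobkov and Götze (1999): $\mu\in\mathcal T_1^d(C)$ if and only if every $1$-Lipschitz function is $\sqrt C$-sub-Gaussian.
- Djellout, Guillin and Wu (2004, Theorem 2.3): $\mu\in\mathcal T_1^d(C)$ for some $C$ if and only if $\iint e^{cd^2}\,d\mu\,d\mu<\infty$ for some $c>0$.

**Lemma 8.** *A real observable $r$ is sub-Gaussian if and only if it is Lipschitz for a metric $d$ with $\mu\in\mathcal T_1^d(C)$ for some $C$.*

**Proof.** The first result gives one direction. For the other, apply the second result to $d(x,y)=\min(1,|x-y|)+|r(x)-r(y)|$. ∎

**Lemma 9.** *If $\mu$ is a probability measure on $\mathbb R^n$, then $\inf_{0<\eta\le1}\eta^{-n-1}\mu(B(x,\eta))>0$ for $\mu$-almost every $x$.*

**Proof.** Inside a fixed unit cube, the dyadic cubes of side $2^{-j}$ and mass below $2^{-j(n+1)}$ have total mass at most $2^{-j}$. By the Borel–Cantelli lemma, almost every $x$ lies in only finitely many such cubes. This handles small $\eta$. The remaining radii follow by monotonicity. ∎

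**Lemma 10.** *Let $\xi_j$ be martingale differences with $\mathbb P(|\xi_j|\ge u\mid\mathcal F_{j-1})\le Ce^{-cu^\kappa}$, where $1\le\kappa\le2$. Then there is $c'>0$, depending only on $c$, $C$ and $\kappa$, such that*
$$\mathbb P\Big(\sum_{j=1}^N\xi_j\ge N\epsilon\Big)\le e^{-c'N\min(\epsilon^2,\epsilon^\kappa)}.$$

**Proof.** Let $\Lambda_j(s)=\log\mathbb E[e^{s\xi_j}\mid\mathcal F_{j-1}]$. The inequality $e^y\le1+y+y^2e^{|y|}$ gives $\Lambda_j(s)\le Cs^2$ on some interval $[0,s_0]$. If $\kappa>1$, Young's inequality also gives $\Lambda_j(s)\le Cs^{\kappa/(\kappa-1)}$ for $s\ge s_0$.

Take $s=c''\min(\epsilon,\epsilon^{\kappa-1})$ with $c''\le s_0$ small. For $\kappa=1$ this ensures $s\le s_0$. In either range we get $\Lambda_j(s)\le s\epsilon/2$, and Markov's inequality gives the bound $e^{-Ns\epsilon/2}$. ∎
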